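# On the Exact Iteration Complexity of Hypergradient Computation in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hypergradient of a bilevel problem is usually approximated by iterative differentiation (ITD) or approximate implicit differentiation (AID), and these methods are usually ranked by comparing upper bounds. We determine what *any* method can achieve on a class of nonlinear lower-level problems driven by a large Gaussian matrix. The class contains equilibrium models with any degree of weight symmetry, and regularized logistic regression with random labels. For every $r$, we give an exact formula for the smallest hypergradient error attainable with $r$ rounds of matrix–vector products, over all adaptive randomized algorithms. A single-loop method that stores a constant number of vectors attains it for all $r$ at once. The optimal squared error is of order $r\chi^r$, against $\chi^r$ for the lower-level solution, with $\chi$ explicit. When single products are counted, the hypergradient costs asymptotically twice as much as the solution for independent weights, symmetric weights and logistic regression. For independent weights, fixed-point AID is optimal up to a constant factor in the error, and ITD loses a factor of order $\sqrt t$.

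## 1. Introduction

Hyperparameter optimization, meta-learning and the training of equilibrium models all require differentiating the solution of a fixed-point equation. Grazzi et al. (2020) proved non-asymptotic bounds for the standard ways of doing so when the equation is a contraction. Their bounds rank AID with conjugate gradient first, AID with the fixed-point method second and ITD last. They left the tightness of the bounds open, and in their experiments on equilibrium models the fixed-point method was preferable to conjugate gradient.

Behind this comparison lies a more basic question: how accurately can a hypergradient be computed in a given number of iterations, by any method? We answer it exactly for high-dimensional Gaussian problems.

**The bilevel framework.** We consider
$$
f(\lambda)=a^\top w(\lambda),\qquad w(\lambda)=\Phi(w(\lambda),\lambda):=\sigma\big(Aw(\lambda)+\lambda\big). \tag{1}
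$$
Here $A\in\mathbb R^{d\times d}$ and $a\in\mathbb R^d$ are Gaussian, and $\sigma$ acts coordinatewise. We absorb the current value of the parameter into $\sigma$, so the targets are $w^*=w(0)$ and $u^*=\nabla f(0)$. With $D^*=\operatorname{diag}\sigma'(Aw^*)$,
$$
u^*=D^*(I-A^\top D^*)^{-1}a. \tag{2}
$$
An algorithm knows everything except $A$, which it accesses through products with $A$ and $A^\top$. This covers the two usual strategies.

1. *ITD* runs $\bar w_t=\Phi(\bar w_{t-1},\lambda)$ from $\bar w_0=0$ and differentiates $a^\top\bar w_t$ in reverse mode.
2. *AID* first approximates $w^*$ and then solves the linear system in (2), by the fixed-point method (AID-FP) or by conjugate gradient (AID-CG).

It also covers Anderson, Broyden and Newton–Krylov solvers, with any preconditioner built from $\sigma$ and from earlier products.

**Contributions.**

- We determine the smallest hypergradient error attainable in $r$ rounds as $d\to\infty$, including its constant, and give a method that attains it (Theorems 2.1 and 2.2).
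- For equilibrium models with independent weights, we find the exact trade-off between products with $A$ and with $A^\top$, and the true orders of the ITD and AID-FP errors (Theorem 3.1).
- For logistic regression and for symmetric weights, one product may carry information about both the lower-level problem and the linear system. We show that the hypergradient still costs two optimal lower-level solves (Theorem 3.2).

**Related Work.** The analysis of Grazzi et al. (2020) has been extended to stochastic and nonsmooth contractions (Grazzi et al., 2021, 2024; Bolte et al., 2022). Scieur et al. (2022) give upper and lower bounds for unrolled methods on quadratics, and Mehmood et al. (2026) study the transient phase of unrolling. Oracle lower bounds are known for stationary points of bilevel problems (Ji and Liang, 2023; Pan and Yang, 2026) and for fixed points (Jang and Ryu, 2026). For linear systems there are optimal average-case polynomial methods (Pedregosa and Scieur, 2020) and lower bounds for all matrix–vector algorithms (Dereziński et al., 2026). Agarwala and Schoenholz (2022) and Gao et al. (2023) study the statistics of random equilibrium models. None of these works determines the optimal error for the hypergradient of a nonlinear problem.

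Our method is an approximate message passing (AMP) iteration (Donoho et al., 2009; for partially symmetric matrices, Gueddari et al., 2025). Its martingale structure is borrowed from incremental AMP (Montanari, 2019), and the simultaneous update of state and adjoint from Griewank and Faure (2002). We use Gaussian conditioning as in Bolthausen (2014), Bayati and Montanari (2011) and Simchowitz et al. (2018). The closest lower bounds are those of Celentano et al. (2020) and Montanari and Wu (2022), who prove that Bayesian AMP is optimal among Lipschitz first-order methods for estimating a planted signal. Here the target is an implicit function of the matrix itself, and the algorithm is only required to be measurable.

## 2. Theoretical Analysis

Proofs for this section are in Appendix A.

**Notations.** The coordinates are split into blocks $I_1,\dots,I_K$ of sizes $d_k$, with fixed proportions $d_k/d>0$. For $x,x'\in\mathbb R^d$, the vector $\langle x,x'\rangle\in\mathbb R^K$ has entries $\langle x,x'\rangle_k=d_k^{-1}\sum_{i\in I_k}x_ix_i'$, and $|x|_k^2=\langle x,x\rangle_k$. We drop $k$ when $K=1$. The Euclidean and spectral norms are denoted by $\|\cdot\|$.

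Vectors are multiplied and compared entrywise, vectors in $\mathbb R^K$ act on $\mathbb R^d$ blockwise, and $\theta S$ means $\operatorname{diag}(\theta)S$. Limits of random quantities are in probability as $d\to\infty$, with the number of products fixed. The symbol $\asymp$ hides positive constants that depend only on the model.

**Assumption A.** The following objects are independent, and their parameters do not depend on $d$.

(i) $A$ is centered Gaussian and, for $i\in I_k$ and $j\in I_l$,
$$
\mathbb E[A_{ij}A_{i'j'}]=\big(S_{kl}\mathbf 1_{\{i=i',\,j=j'\}}+T_{kl}\mathbf 1_{\{i=j',\,j=i'\}}\big)/d_l,
$$
where $S_{kl}/d_l$ and $T_{kl}/d_l$ are symmetric in $(k,l)$.

(ii) $\sigma(z)_i=\sigma_k(z_i,\omega_i)$ for $i\in I_k$. The *marks* $\omega_i$ are independent, and identically distributed within each block. Each $\sigma_k(\cdot,\omega)$ is $C^2$, with first derivative in a compact interval $J_k$ and uniformly bounded second derivative. Also $\mathbb E\,\sigma_k(0,\omega)^2<\infty$.

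(iii) The $a_i$ are independent, with $a_i\sim N(0,\alpha_k)$ for $i\in I_k$.

Thus $T=0$ gives independent entries, $T=S$ gives a symmetric matrix, and always $|T_{kl}|\le S_{kl}$. Marks may hold biases, labels or regularization weights. We omit them from the notation, and $\mathbb E_k$ includes the expectation over a mark of block $k$.

**Assumption B.**

(i) There is $M$ such that, with probability tending to one, $\|(I-DA)^{-1}\|\le M$ for all diagonal $D$ whose entries on $I_k$ lie in $J_k$.

(ii) There are $q,\gamma\in\mathbb R^K$, with $\gamma_kx<1$ for $x\in J_k$, that solve the following system. On block $k$, define $\varphi$ by $\varphi(y)=\sigma_k(y+\gamma_k\varphi(y))$, and let $Y\sim N(0,(Sq)_k)$ be independent of the mark. Then
$$
q_k=\mathbb E_k\varphi(Y)^2,\qquad \gamma=T\mu,\qquad \mu_k:=\mathbb E_k\varphi'(Y). \tag{3}
$$

(iii) With $\theta_k=\mathbb E_k\varphi'(Y)^2$, the spectral radius $\chi$ of $\theta S$ is less than one.

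Part (i) is a uniform version of the invertibility assumption that Grazzi et al. (2020) make for AID. It does not require a contraction. Parts (ii) and (iii) do not involve $d$. Section 3 verifies all three in our examples. Note that $\varphi'=\sigma'/(1-\gamma\sigma')$, so $\varphi'$ and $\varphi''$ are bounded.

For $0\le c\le q$, let $Z\sim N(0,1)$ and $Y_c\sim N(0,(Sc)_k)$, and define on block $k$
$$
\varphi_c(y)=\mathbb E_Z\,\varphi\Big(y+\sqrt{(S(q-c))_k}\,Z\Big),\qquad
C(c)_k=\mathbb E_k\varphi_c(Y_c)^2,\qquad
\Theta(c)_k=\mathbb E_k\varphi_c'(Y_c)^2 .
$$
The results are expressed through the recursion
$$
c_0=0,\quad U_{-1}=0,\qquad c_{j+1}=C(c_j),\qquad U_j=\Theta(c_j)(\alpha+SU_{j-1}). \tag{4}
$$

**Lemma 2.1.** *Under Assumptions A and B, $c_j\uparrow q$ and $U_j\uparrow U:=(I-\theta S)^{-1}\theta\alpha$. On the event in B(i), $w(\lambda)$ is unique and differentiable, (2) holds, and $\|w-w^*\|\le M\|w-\sigma(Aw)\|$ for all $w$.*

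### 2.1 Martingale Implicit Differentiation

The following method updates the state and the adjoint together. It smooths the activation according to the remaining uncertainty, and uses one memory term with the constant coefficient $\gamma$.

> **Algorithm 1: Martingale Implicit Differentiation (MID)**
>
> Set $y_0=0$, $p_0=a$ and $w_{-1}=u_{-1}=0$. For $j=0,1,\dots$ compute
> $$w_j=\varphi_{c_j}(y_j),\qquad u_j=\varphi_{c_j}'(y_j)\,p_j,$$
> $$y_{j+1}=Aw_j-\gamma w_{j-1},\qquad p_{j+1}=a+A^\top u_j-\gamma u_{j-1}.$$

Computing $(w_r,u_r)$ takes $r$ rounds of two parallel products. The numbers $q$, $\gamma$ and $c_j$ do not depend on the realization of $A$.

**Theorem 2.1 (MID error).** *Under Assumptions A and B, for every $r\ge0$ and every block $k$,*
$$
|w_r-w^*|_k^2\to(q-c_{r+1})_k,\qquad |u_r-u^*|_k^2\to(U-U_r)_k,\qquad |u^*|_k^2\to U^{}_{(k)},
$$
*where $U_{(k)}$ is the $k$-th entry of $U$.*

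### 2.2 Optimality among All Algorithms

An *$r$-round algorithm* receives the marks, the vector $a$ and an independent random seed. In each round it chooses a list of vectors $x$ and receives both $Ax$ and $A^\top x$ for each of them. The lists may have any length that is bounded independently of $d$. The queries and the outputs $(\hat w,\hat u)$ are arbitrary measurable functions of the information received so far.

**Theorem 2.2 (Lower bound).** *Under Assumptions A and B, every $r$-round algorithm satisfies, for every block $k$,*
$$
|\hat w-w^*|_k^2\ge(q-c_{r+1})_k-o_P(1),\qquad
\min_{s\in\mathbb R}|s\hat u-u^*|_k^2\ge(U-U_r)_k-o_P(1).
$$

Hence MID is exactly optimal at every round. Because the bound allows rescaling, the resulting bound on the relative error also holds when the upper-level objective is any differentiable function of $a^\top w$ with nonzero derivative.

**Assumption C.** $S$ is nonzero and irreducible, $\alpha\neq0$, and $q_k>0$, $\mu_k\ne0$ for all $k$. For some $k$, the function $\sigma_k(\cdot,\omega)$ is not affine with positive probability.

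**Corollary 2.1.** *Under Assumptions A–C, for every block $k$ and all $r\ge1$,*
$$
(q-c_{r+1})_k\asymp\chi^r,\qquad (U-U_r)_k\asymp r\chi^r .
$$

### 2.3 Discussion

The ITD bound of Grazzi et al. (2020) exceeds the lower-level rate by a polynomial factor. Corollary 2.1 shows that, for a given number of rounds, some polynomial factor is unavoidable for every method. Each round of the adjoint computation uses slopes that are not yet known exactly, and the resulting errors accumulate.

The exponent $\chi$ is determined by averages of slopes. In the affine case it reduces to familiar rates. Take $K=1$, $\sigma(z,\omega)=z+\omega$, $S=g^2<1/4$ and $T=\tau g^2$. Then
$$
\sqrt\chi=\frac{2g}{1+\sqrt{1-4\tau g^2}} .
$$
At $\tau=0$ this is the rate of the Neumann series. At $\tau=1$ it is the conjugate gradient rate for the condition number $(1+2g)/(1-2g)$.

## 3. Applications

We consider Gaussian versions of two settings from the experiments of Grazzi et al. (2020). Proofs are in Appendix B.

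**Equilibrium Models (EQM).** Let $K=1$, $\alpha=1$, $S=g^2>0$ and $T=\tau g^2$ with $\tau\in[-1,1]$, and let
$$
\Phi(w,\lambda)=\tanh(Aw+b+\lambda),\qquad b_i\sim N(0,\varsigma^2),\quad \varsigma>0 .
$$
We assume $2g^2(1+\tau)<1$. This is the monotone regime of Winston and Kolter (2020), and it includes the contractive range $g<1/2$.

**Logistic Regression (LR).** Let $X\in\mathbb R^{d_1\times d_2}$ have independent $N(0,1/d_2)$ entries. Independently, draw i.i.d. labels $\omega_i\in\{\pm1\}$ and i.i.d. weights $\beta_j\ge\beta_{\min}>0$. With $\ell(z,\omega)=\log(1+e^{-\omega z})$, the lower-level problem is
$$
\min_{x\in\mathbb R^{d_2}}\ \sum_i\ell\big((Xx)_i,\omega_i\big)+\sum_j\Big(\frac{\beta_j}2x_j^2-\lambda_jx_j\Big).
$$
The parameter shifts the center of the regularizer, and $f$ is the prediction at an independent Gaussian test point. The optimality conditions have the form (1), with
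$$
A=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},\qquad \sigma_1=-\ell',\qquad \sigma_2(z)=z/\beta,\qquad \alpha=(0,1).
$$
Here $T=S$, $S_{11}=S_{22}=0$, $S_{12}=1$ and $S_{21}=d_1/d_2$. The solution and the hypergradient are the second blocks of $w^*$ and $u^*$.

**Proposition 3.1.** *EQM and LR satisfy Assumptions A–C. In LR, with $h=|\gamma\varphi'(Y)|\in(0,1)$,*
$$
\chi^2=\frac{\mathbb E_1h^2}{\mathbb E_1h}\cdot\frac{\mathbb E_2h^2}{\mathbb E_2h}\le\frac{\mathbb E\beta^{-1}}{4+\mathbb E\beta^{-1}} . \tag{5}
$$

The last bound depends only on the harmonic mean of the regularization weights, whatever their range and the aspect ratio.

### 3.1 Independent Weights

We now count single products.

**Theorem 3.1.** *Consider EQM with $\tau=0$, and set $\chi_t=g^2\Theta(c_t)$.*

*(i) Every algorithm that makes $t$ products with $A$ and $t'$ with $A^\top$, in any adaptive order, satisfies $|\hat u-u^*|^2\ge\mathcal E(t,t')-o_P(1)$, where*
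$$
\mathcal E(t,t')=\frac1{g^2}\Big(\frac{\chi}{1-\chi}-\sum_{i=1}^{t'+1}\chi_t^i\Big)\asymp\chi^t+\chi^{t'} .
$$
*The bound is attained by $\hat u=\sum_{i=0}^{t'}(\bar DA^\top)^i\bar Da$ with $\bar D=\operatorname{diag}\varphi_{c_t}'(y_t)$.*

*(ii) The squared error of AID-FP, with $t$ lower-level iterations and $t'\ge1$ iterations on the linear system, converges to a limit $\asymp\chi^t+\chi^{t'}$.*

*(iii) The squared error of ITD with $t\ge1$ iterations converges to a limit $\asymp t\chi^t$.*

Let $L=\log(1/\varepsilon)/\log(1/\chi)$. For squared error $\varepsilon$, the optimal number of products is $2L+O(1)$, and AID-FP achieves it. ITD needs $2L+\Theta(\log L)$ products.

Each step of conjugate gradient on the normal equations uses one product of each kind. By (i), its linear-system stage therefore needs at least $2L-O(1)$ products, against $L+O(1)$ for AID-FP. This reverses the ranking obtained for symmetric problems, in agreement with the equilibrium-model experiments of Grazzi et al. (2020).

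### 3.2 Symmetric Problems

When $A$ is symmetric, an algorithm may query mixtures of state and adjoint vectors. This does not improve the exponent.

**Theorem 3.2.** *In EQM with $\tau=1$, let $\rho=\chi$ and let $N$ count products with $A$. In LR, let $\rho=\chi^2$, let $N$ count products with $X$, allow any bounded number of products with $X^\top$, and measure errors on the second block. For every $\varepsilon\in(0,1)$ there is $c>0$ such that, for all $N$ and all algorithms,*
$$
|\hat w-w^*|^2\ge c\big((1-\varepsilon)\rho\big)^{N}-o_P(1),\qquad
|\hat u-u^*|^2\ge c\big((1-\varepsilon)\rho\big)^{N/2}-o_P(1).
$$
*With $N\ge1$ products, MID attains limiting squared error $O(\rho^N)$ for the solution alone, and $O(N\rho^{N/2})$ for the hypergradient.*

## 4. Conclusions

For Gaussian fixed-point problems, recursion (4) gives the exact iteration complexity of the hypergradient, and MID attains it. In rounds, differentiating costs the same as solving up to an additive $\Theta(\log\log(1/\varepsilon))$ term. In single products, it costs twice as much in the three settings of Theorems 3.1 and 3.2.

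The results take $d\to\infty$ before the number of iterations, and they require the marks and the readout to be independent of $A$. Labels generated by a teacher, validation sets of proportional size and non-Gaussian matrices are not covered.

# Appendix

Appendix A proves the results of Section 2, and Appendix B those of Section 3. We write $x\approx x'$ when $\|x-x'\|/\sqrt d\to0$. We use the standard fact that $\|A\|$ is bounded by a constant with probability tending to one.

## A. Proofs of the Results in Section 2

**Proof of Lemma 2.1.** We have $C(c)_k=\mathbb E_k\varphi(Y)\varphi(Y')$, where $Y,Y'$ have variance $(Sq)_k$ and covariance $(Sc)_k$. By the Hermite expansion, this is a power series in $(Sc)_k$ with nonnegative coefficients, whose derivative is $\Theta(c)_k$. So $C(c)_k$ and $\Theta(c)_k$ are nondecreasing and convex in $(Sc)_k$. Since $C(q)=q$ and $\Theta(q)=\theta$,
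$$
\Theta(c)S(q-c)\le q-C(c)\le\theta S(q-c). \tag{6}
$$
As $\chi<1$, this gives $c_j\uparrow q$. By induction, $U_j$ is nondecreasing and at most $U$. Its limit solves $V=\theta(\alpha+SV)$, so it equals $U$.

By the mean value theorem, the map $G(w)=w-\Phi(w,\lambda)$ satisfies $G(w)-G(w')=(I-DA)(w-w')$ for some $D$ as in B(i). Hence $\|w-w'\|\le M\|G(w)-G(w')\|$, and $G$ is injective with closed range. It is open by the inverse function theorem, so it is onto. The implicit function theorem gives (2). ∎

### A.1 Adaptive Queries

A *query sequence* consists of a fixed number of adaptively chosen vectors $e_1,e_2,\dots$. Query $m$ is supported on a prescribed block $l(m)$, and $|e_m|_{l(m)}=1$. A *right* query returns $Ae_m$, and a *left* query returns $A^\top e_m$. There are two modes.

- In the *two-sided mode*, every query is both right and left.
- In the *one-sided mode*, $T=0$ and each query has one prescribed side.

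Right queries are mutually orthogonal, and so are left queries. Their spans after $n$ queries are $\mathcal R_n$ and $\mathcal L_n$, and the final spans are $\mathcal R$ and $\mathcal L$. We write $\Pi_W$ for the orthogonal projection onto $W$, and $x^m=\langle e_m,x\rangle_{l(m)}$.

Every algorithm can be simulated by such a sequence. Split its vectors into blocks, orthonormalize them, and insert an arbitrary new direction whenever a vector is redundant. If the blocks or sides are chosen adaptively, there are finitely many possible patterns. We then apply our bounds to each pattern separately, with a sequence that imitates the algorithm for as long as it follows that pattern.

**Lemma A.1.** *On an enlarged probability space, there is a filtration $(\mathcal G_n)$ containing the information available after $n$ queries, with the following properties. There are $\mathcal G_m$-measurable vectors $\xi_m$ (for right queries) and $\eta_m$ (for left queries), jointly independent of $\mathcal G_{m-1}$. They are centered Gaussian and independent across coordinates. On block $k$, their coordinates have variance $S_{k,l(m)}$ and covariance $T_{k,l(m)}$. Set $\xi(x)=\sum_{m\text{ right}}x^m\xi_m$ and $\eta(x)=\sum_{m\text{ left}}x^m\eta_m$. Uniformly over $\|x\|=O(\sqrt d)$,*
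$$
\begin{aligned}
Ax&\approx\xi(x)+\sum_{m\text{ left}}\frac{\eta_m^\top x}{\|e_m\|^2}\,e_m&&(x\in\mathcal R),\\
A^\top x&\approx\eta(x)+\sum_{m\text{ right}}\frac{\xi_m^\top x}{\|e_m\|^2}\,e_m&&(x\in\mathcal L).
\end{aligned}\tag{7}
$$

*Proof.* All the projections are block diagonal, and either $T=0$ or $\mathcal R_n=\mathcal L_n$. For deterministic spans, A(i) therefore shows that $\Pi_{\mathcal L_n}^\perp A\Pi_{\mathcal R_n}^\perp$ is uncorrelated with $(A\Pi_{\mathcal R_n},\Pi_{\mathcal L_n}A)$, and hence independent of it. By induction on the queries, its conditional law given the past is that of $\Pi_{\mathcal L_n}^\perp\tilde A\Pi_{\mathcal R_n}^\perp$, where $\tilde A$ is an independent copy of $A$.

By A(i) again, the vectors $\Pi^\perp_{\mathcal L_m}Ae_m$ and $\Pi^\perp_{\mathcal R_m}A^\top e_m$ revealed by query $m$ have the conditional law of $\Pi^\perp_{\mathcal L_m}\xi_m$ and $\Pi^\perp_{\mathcal R_m}\eta_m$, with $(\xi_m,\eta_m)$ as stated. Define $\xi_m$ and $\eta_m$ by adding the missing components with fresh randomness. These components have norm $O_P(1)$.

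Let $m$ be a right query. Then $Ae_m\approx\xi_m+\Pi_{\mathcal L_m}Ae_m$. For a left query $n<m$ we have $e_m\perp\mathcal R_n$, so $e_n^\top Ae_m=\eta_n^\top e_m$. The terms $\eta_n^\top e_m$ with $n\ge m$, and $e_m^\top Ae_m$ in the two-sided mode, are conditionally centered Gaussian with variance $O(d)$, and so are negligible. This proves the first formula for $x=e_m$. Linearity and the symmetric argument for left queries complete the proof. ∎

The rows $\zeta_i=(\omega_i,a_i,(\xi_{mi},\eta_{mi})_m)$ are independent, and identically distributed within blocks. We identify a function $F$ of one row with the vector $(F(\zeta_i))_i$.

**Lemma A.2.** *Let $F_\vartheta$ and $F'_\vartheta$ be functions of one row that are continuous in $\vartheta$ on a compact Euclidean set, with square-integrable envelopes.*

*(i) $\sup_\vartheta|\langle F_\vartheta,F'_\vartheta\rangle_k-\mathbb E_kF_\vartheta F'_\vartheta|\to0$.*

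*(ii) Suppose each $F_\vartheta$ has mean zero given $(\omega,a,(\xi_m,\eta_m)_{m\le n})$. If $x$ is $\mathcal G_n$-measurable and $|x|_k\le1$, then $\sup_\vartheta|\langle F_\vartheta,x\rangle_k|\to0$.*

*Proof.* Part (i) is the uniform law of large numbers for continuous families with integrable envelope (Jennrich, 1969).

For (ii), fix $\vartheta$. Given $\mathcal G_n$, the coordinates of $F_\vartheta$ are independent and centered. Their conditional variances $v_i$ are identically distributed and integrable on $I_k$. The conditional variance of $\langle F_\vartheta,x\rangle_k$ is thus at most $\max_{i\in I_k}v_i/d_k\to0$. A finite net, together with (i) applied to $F_\vartheta-F_{\vartheta'}$, gives uniformity. ∎

By uniformity, $\vartheta$ may be replaced by any tight random parameter. We may therefore compute empirical averages involving $\xi(x)$ and $\eta(x')$ as if the coefficients of $x$ and $x'$ were deterministic. The fields are then Gaussian and independent of $(\omega,a)$. For vectors in the respective spans, their blockwise covariances are
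$$
\operatorname{Cov}(\xi(x),\xi(x'))=\operatorname{Cov}(\eta(x),\eta(x'))=S\langle x,x'\rangle,\qquad
\operatorname{Cov}(\xi(x),\eta(x'))=T\langle x,x'\rangle. \tag{8}
$$

We also use the following bound. For a bounded Lipschitz function $h$ and any $B>0$,
$$
\|(h(y)-h(y'))p\|^2\le B^2\operatorname{Lip}(h)^2\|y-y'\|^2+4\|h\|_\infty^2\sum_ip_i^2\mathbf 1_{\{|p_i|>B\}}. \tag{9}
$$

### A.2 The Error of MID

**Lemma A.3.** *Take any query sequence for which $w_0,\dots,w_R\in\mathcal R$ and $u_0,\dots,u_R\in\mathcal L$. For $0\le i\le j\le R$,*
$$
y_{j+1}\approx\xi(w_j),\qquad p_{j+1}\approx a+\eta(u_j),
$$
$$
\langle w_i,w_j\rangle\to c_{i+1},\qquad\langle u_i,u_j\rangle\to U_i,\qquad\langle w_i,u_j\rangle\to0,\qquad\langle u_i,w_j\rangle\to0 .
$$

*Proof.* We argue by induction on $j$, starting from $y_0=\xi(w_{-1})$ and $p_0=a+\eta(u_{-1})$. By the induction hypothesis and (9), we may replace $y_i$ and $p_i$, for $i\le j$, by these Gaussian fields inside $w_i$ and $u_i$.

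By (8), in the limit $(y_i)_{i\le j}$ and $(p_i)_{i\le j}$ are centered Gaussian martingales with variances $Sc_i$ and $\alpha+SU_{i-1}$. They are independent of each other and of the mark. Hence $\varphi_{c_i}(y_i)$ and $\varphi_{c_i}'(y_i)p_i$ are martingales, with second moments $c_{i+1}$ and $U_i$. The two martingales are mutually orthogonal, because the second is odd in $p$. This gives the inner products.

It remains to evaluate the sums in (7). Let $l=l(m)$. We have $\mathbb E_k\varphi'_{c_j}(Y_{c_j})=\mu_k$ and $d_kT_{kl}=d_lT_{lk}$. Gaussian integration by parts gives
$$
\frac{\eta_m^\top w_j}{d_l}=\sum_k\frac{d_k}{d_l}\,T_{kl}\,\mu_k\,w_{j-1}^m+o_P(1)=\gamma_lw_{j-1}^m+o_P(1).
$$
In the same way, $\xi_m^\top u_j/d_l=\gamma_lu_{j-1}^m+o_P(1)$. Here the additional term from differentiating in $y_j$ contains $\mathbb E_k[\varphi_{c_j}''(y_j)p_j]$, which tends to zero by independence. Thus (7) gives
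$$
Aw_j\approx\xi(w_j)+\gamma w_{j-1},\qquad A^\top u_j\approx\eta(u_j)+\gamma u_{j-1},
$$
with $\gamma=0$ in the one-sided mode. This completes the induction. ∎

Write $x\simeq x'$ when $\|x-x'\|/\sqrt d\le\varepsilon_R+o_P(1)$, for deterministic numbers $\varepsilon_R$ that tend to zero as $R\to\infty$.

**Lemma A.4.** *We have $w^*\simeq w_R\simeq\varphi(y_{R+1})$ and $u^*\simeq u_R\simeq\varphi'(y_{R+1})p_{R+1}$.*

*Proof.* Put $y=y_{R+1}$ and $p=p_{R+1}$. By Lemmas 2.1 and A.3, consecutive iterates are $\simeq$. Moreover, $\varphi_c\to\varphi$ and $\varphi_c'\to\varphi'$ uniformly as $c\to q$. Hence
$$
w_{R-1}\simeq w_R\simeq\varphi(y),\qquad u_{R-1}\simeq u_R\simeq\varphi'(y)p .
$$

Let $z=y+\gamma\varphi(y)$, so that $\sigma(z)=\varphi(y)$. Then $Aw_R=y+\gamma w_{R-1}\simeq z$, and so $\sigma(Aw_R)\simeq w_R$. Lemma 2.1 gives $w^*\simeq w_R$, and therefore $Aw^*\simeq z$.

Let $v=a+A^\top u_R=p+\gamma u_{R-1}\simeq(1+\gamma\varphi'(y))p$. The empirical tails of $p$ converge to Gaussian tails, with variance bounded uniformly in $R$. Thus (9) gives
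$$
D^*v\simeq\sigma'(z)(1+\gamma\varphi'(y))p=\varphi'(y)p\simeq u_R .
$$
It follows that $(I-A^\top D^*)v\simeq a$. By B(i) and (2), $u^*\simeq D^*v\simeq u_R$. ∎

**Proof of Theorem 2.1.** For $R\ge r$, Lemma A.3 gives
$$
|w_r-w_R|_k^2\to(c_{R+1}-c_{r+1})_k,\qquad |u_r-u_R|_k^2\to(U_R-U_r)_k,\qquad\langle u_R,u_R\rangle\to U_R .
$$
Let $R\to\infty$ and use Lemma A.4. ∎

### A.3 The Lower Bound

For two vectors, let $\operatorname{Gram}(x,x')$ be the $K$-tuple of their $2\times2$ Gram matrices for the products $\langle\cdot,\cdot\rangle_k$. We order such tuples blockwise by $\preceq$. Lemmas A.3 and A.4 give
$$
\operatorname{Gram}(w^*,u^*)\to Q:=\operatorname{diag}(q,U).
$$

For a tuple $\Gamma$, set
$$
\Sigma(\Gamma)_k=\sum_l\begin{pmatrix}S_{kl}\Gamma_l^{11}&T_{kl}\Gamma_l^{12}\\T_{kl}\Gamma_l^{12}&S_{kl}\Gamma_l^{22}\end{pmatrix}.
$$
This linear map preserves positive semidefiniteness, since $|T_{kl}|\le S_{kl}$.

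Let $0\preceq\Gamma\preceq Q$. On block $k$, write $(Y,P)$ as the sum of two independent centered Gaussian vectors: an *observed* part with covariance $\Sigma(Q-\Gamma)_k+\operatorname{diag}(0,\alpha_k)$, and a *hidden* part with covariance $\Sigma(\Gamma)_k$. Define
$$
\Lambda(\Gamma)_k=\mathbb E_k\operatorname{Cov}\big[(\varphi(Y),\varphi'(Y)P)\,\big|\,\omega,\ \text{observed part}\big].
$$
The map $\Lambda$ is continuous. It is also monotone, because decreasing $\Gamma$ moves an independent Gaussian summand from the hidden part to the observed part. For diagonal arguments, the $Y$ and $P$ components are independent, and direct computation gives
$$
\Lambda\big(\operatorname{diag}(q-c,\,U-V)\big)=\operatorname{diag}\big(q-C(c),\,U-\Theta(c)(\alpha+SV)\big). \tag{10}
$$
In particular, the iterates of $\Lambda$ satisfy $\Lambda^j(Q)=\operatorname{diag}(q-c_j,\,U-U_{j-1})$.

We measure the progress of a query sequence by
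$$
\Gamma_n=\operatorname{Gram}\big(\Pi_{\mathcal R_n}^\perp w^*,\ \Pi_{\mathcal L_n}^\perp u^*\big).
$$
In the one-sided mode we set its off-diagonal entries to zero, which does not affect $\Sigma(\Gamma_n)$.

All these Gram matrices are tight. We say that a relation holds *in the limit* if it holds almost surely for each of their joint subsequential limits in law. For example, $0\preceq\Gamma_n\preceq\Gamma_0=Q$ in the limit.

**Proposition A.1.** *Let $W$ be spanned by a bounded number of vectors, each supported on one block and determined by the information available after $n$ queries. Then, in the limit,*
$$
\operatorname{Gram}\big(\Pi_W^\perp w^*,\ \Pi_W^\perp u^*\big)\succeq\Lambda(\Gamma_n).
$$

*Proof.* Fix $R$. After the first $n$ queries, run MID from its initial point, appending the queries needed to put $w_0,\dots,w_R$ in $\mathcal R$ and $u_0,\dots,u_R$ in $\mathcal L$. By Lemmas A.3 and A.4,
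$$
(w^*,u^*)\simeq F_\vartheta:=\Big(\varphi(\xi(w_R)),\ \varphi'(\xi(w_R))\,\big(a+\eta(u_R)\big)\Big),
$$
where $\vartheta$ lists the coefficients $w_R^m$ and $u_R^m$.

For deterministic $\vartheta$, let $\hat F_\vartheta$ be the conditional mean of $F_\vartheta$ given $(\omega,a,(\xi_m,\eta_m)_{m\le n})$, and let $\check F_\vartheta=F_\vartheta-\hat F_\vartheta$. Both families are continuous and have square-integrable envelopes. By Lemma A.2, the following statements hold uniformly in $\vartheta$, and hence at its random value.

- Both components of $\check F_\vartheta$ are asymptotically orthogonal, on each block, to both components of $\hat F_\vartheta$.
- $\Pi_W\check F_\vartheta\approx0$.
- $\operatorname{Gram}(\check F_\vartheta)$ equals the expected conditional covariance of $F_\vartheta$, up to $o_P(1)$.

The first two statements give
$$
\operatorname{Gram}(\Pi_W^\perp F_\vartheta)\succeq\operatorname{Gram}(\check F_\vartheta)-o_P(1).
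$$

In the third, the observed part consists of $a$ and the terms with $m\le n$, and the hidden part consists of the terms with $m>n$. By (8) and $(w_R,u_R)\simeq(w^*,u^*)$, their covariances are within $O(\varepsilon_R)+o_P(1)$ of $\Sigma(Q-\Gamma_n)+\operatorname{diag}(0,\alpha)$ and $\Sigma(\Gamma_n)$. The expected conditional covariance is a continuous function of these two covariances, and this function does not depend on $R$. Let $d\to\infty$ and then $R\to\infty$. ∎

**Proof of Theorem 2.2.** Use the two-sided mode, and let $n_j$ be the number of queries in the first $j$ rounds. The span $\mathcal R_{n_{j+1}}$ is determined after $n_j$ queries. Proposition A.1 therefore gives $\Gamma_{n_{j+1}}\succeq\Lambda(\Gamma_{n_j})$ in the limit. By monotonicity,
$$
\Gamma_{n_r}\succeq\Lambda^r(Q). \tag{11}
$$
Apply the proposition once more, with $W$ spanned by the block components of $\hat w$ and $\hat u$. The squared distances of $w^*$ and $u^*$ from $W$ are at least the diagonal entries of $\Lambda^{r+1}(Q)=\operatorname{diag}(q-c_{r+1},\,U-U_r)$. This holds for every subsequential limit, which proves the theorem. ∎

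**Proof of Corollary 2.1.** We have $\theta\ge\Theta(c)\ge\mu^2>0$. So $\theta S$ is irreducible and has a positive Perron vector $\pi$. By (6), $q-c_j\le O(\chi^j)\pi$.

The Gaussian Poincaré inequality gives $\theta-\Theta(c_j)\le\|\varphi''\|_\infty^2S(q-c_j)=O(\chi^j)$. Hence
$$
\prod_{j\ge0}\min_k\frac{\Theta(c_j)_k}{\theta_k}>0 .
$$
Since $q>0$, the lower bound in (6) now gives $(q-c_j)_k\asymp\chi^j$ for every $k$.

On a nonlinear block $k_0$ we have $\theta_{k_0}>\Theta(0)_{k_0}$. Convexity gives
$$
\big(\theta-\Theta(c_j)\big)_{k_0}\ge\big(\theta-\Theta(0)\big)_{k_0}\frac{(S(q-c_j))_{k_0}}{(Sq)_{k_0}},
\qquad\text{so}\qquad\big(\theta-\Theta(c_j)\big)_{k_0}\asymp\chi^j. \tag{12}
$$

Subtracting (4) from $U=\theta(\alpha+SU)$ and iterating, we obtain
$$
U-U_r=(\theta S)^{r+1}U+\sum_{j=0}^r(\theta S)^{r-j}\big[(\theta-\Theta(c_j))(\alpha+SU_{j-1})\big].
$$
Every term is nonnegative and $O(\chi^r)$, which gives the upper bound.

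By irreducibility, $U>0$ and $\alpha+SU>0$. So the first term is positive, and by (12) the entry $k_0$ of the $j$-th bracket is at least a constant times $\chi^j$ for large $j$. By the Perron–Frobenius theorem, the Cesàro means of $(\theta S/\chi)^n$ converge to a positive matrix. This gives the lower bound in every block. ∎

## B. Proofs of the Results in Section 3

### B.1 Verification of the Assumptions

**Proof of Proposition 3.1.** Assumption A is immediate.

*Assumption B(i).* Let $0\preceq D\preceq LI$ be diagonal, and let $B$ be a matrix whose symmetric part is $\preceq(L^{-1}-\delta)I$ with $\delta>0$. Suppose $x-DBx=h$, and put $x'=x-h=DBx$. Then
$$
L^{-1}\|x'\|^2\le x'^\top Bx\le(L^{-1}-\delta)\|x'\|^2+\|B\|\,\|h\|\,\|x'\|.
$$
Hence $\|(I-DB)^{-1}\|\le1+\|B\|/\delta$.

In EQM, take $B=A$ and $L=1$. The symmetric part of $A$ is a scaled GOE matrix, whose norm tends to $g\sqrt{2(1+\tau)}<1$. In LR, $J_1=[-1/4,0]$ and $J_2=[0,1/\beta_{\min}]$. So $DA=|D|B$, where $B=\operatorname{diag}(-I,I)A$ is skew-symmetric.

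*Assumptions B(ii)–(iii) for EQM.* We have $|\varphi|\le1$ and $0<\varphi'\le1/(1-\gamma)$.

If $\tau\ge0$, the right-hand side of (3) maps $[0,1]\times[0,\tau/(1+\tau)]$ continuously into itself, because $\tau g^2(1+\tau)\le\tau/2$. Brouwer's theorem gives a solution, and $\chi\le g^2(1+\tau)^2<1$.

If $\tau<0$, use the box $[0,1]\times[\tau g^2,0]$. At a solution,
$$
\chi\le\frac{g^2}{(1+|\gamma|)^2}\qquad\text{and}\qquad\chi\le\frac{g^2\mu}{1+|\gamma|}=\frac{|\gamma|}{|\tau|(1+|\gamma|)} .
$$
If $\chi\ge1$, the second bound gives $1/(1+|\gamma|)\le1+\tau$. The first then gives $\chi\le g^2(1+\tau)^2<1$, a contradiction.

*Assumptions B(ii)–(iii) for LR.* On the first block, $|\varphi|\le1$ and $\varphi'=-\ell''/(1+\gamma_1\ell'')$. On the second, $\varphi(y)=y/(\beta-\gamma_2)$. Brouwer's theorem applies on the box
$$
q_1\in[0,1],\quad q_2\in[0,S_{21}/\beta_{\min}^2],\quad\gamma_1\in[0,1/\beta_{\min}],\quad\gamma_2\in[-S_{21}/4,0].
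$$
At a solution, $\gamma_1=S_{12}\mu_2>0$ and $\gamma_2=S_{21}\mu_1<0$. Therefore
$$
\chi^2=\theta_1\theta_2S_{12}S_{21}=\prod_{k=1}^2\frac{|\gamma_k|\theta_k}{|\mu_k|}=\prod_{k=1}^2\frac{\mathbb E_kh^2}{\mathbb E_kh}.
$$
On the first block $h\le\gamma_1/(4+\gamma_1)$, and $\gamma_1=\mathbb E(\beta-\gamma_2)^{-1}\le\mathbb E\beta^{-1}$. On the second block $h<1$. This proves (5).

*Assumption C.* In both models $\varphi'$ has a strict constant sign on each block, so $\mu_k\ne0$. We have $q>0$, because $\varsigma>0$ in EQM and $\ell'$ never vanishes in LR. The remaining conditions are clear. ∎

### B.2 Independent Weights

Let $\tau=0$, so that $\gamma=0$ and $\varphi=\sigma$. Call a diagonal matrix *admissible* if it is $D^*$ or has the form $\operatorname{diag}h(Ax,b)$. Here $h$ is bounded and Lipschitz, and $x$ is computed from $b$ by a bounded number of products with $A$, with $|x|=O_P(1)$. The next lemma is a form of gradient independence (see Yang, 2020).

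**Lemma B.1.** *For admissible matrices, with $\langle\cdot,\cdot\rangle_F$ the Frobenius product,*
$$
\frac1d\big\langle D_1AD_2\cdots AD_i,\ D'_1AD_2'\cdots AD'_j\big\rangle_F=\mathbf 1_{\{i=j\}}\,g^{2i-2}\prod_{l=1}^i\frac{\operatorname{tr}(D_lD_l')}d+o_P(1).
$$

*Proof.* By Lemma A.4, we may replace $D^*$ by $\operatorname{diag}\sigma'(Aw_R)$ and let $R\to\infty$ at the end.

Put $x_l=D_lA\cdots AD_ia$, and define $x_l'$ likewise. The matrices have bounded norm and are independent of $a$, so the left-hand side equals $\langle x_1,x_1'\rangle+o_P(1)$. For the same reason, each $x_l$ and $x'_l$ is asymptotically orthogonal to the vectors that define the diagonal matrices.

All these vectors are computed by right queries only, so $Ax=\xi(x)$ on their span. By (8), the fields $a$, $Ax_l$ and $Ax_l'$ are asymptotically independent of the diagonal entries, and $a$ is independent of the other fields. Hence, up to $o_P(1)$,
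$$
\langle DAx,D'Ax'\rangle=\frac{\operatorname{tr}(DD')}d\,g^2\langle x,x'\rangle,\qquad
\langle Da,D'a\rangle=\frac{\operatorname{tr}(DD')}d,\qquad
\langle Da,D'Ax'\rangle=0
$$
for $x,x'$ among the $x_l,x_l'$. Induction finishes the proof. ∎

Truncate the Neumann series of (2) after $n$ terms. The remainder is $D^*(I-A^\top D^*)^{-1}(A^\top D^*)^na$. By B(i) and Lemma B.1, its normalized norm is $O(\chi^{n/2})+o_P(1)$.

Now let $\hat u=\sum_{i\le n}(D_{i1}A\cdots AD_{ii})^\top a$ with admissible factors. Suppose that the empirical law of the diagonals of $(gD_{il},gD^*)$ converges to the law of $(\delta_{il},\delta)$. Then $\|\delta\|_{L^2}^2=\chi$, and Lemma B.1 gives
$$
g^2|\hat u-u^*|^2\to\sum_{i\le n}\big\|\delta_{i1}\otimes\dots\otimes\delta_{ii}-\delta^{\otimes i}\big\|_{L^2}^2+\sum_{i>n}\chi^i . \tag{13}
$$

**Proof of Theorem 3.1.** *(i)* Use the one-sided mode. In the limit, write $\Gamma_n=\operatorname{diag}(q-c^{(n)},U-V^{(n)})$, so that $c^{(0)}=V^{(0)}=0$. Apply Proposition A.1 and (10) with $W=\mathcal R_{n+1}$ or $W=\mathcal L_{n+1}$.

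- A right query leaves $V^{(n)}$ unchanged and gives $c^{(n+1)}\le C(c^{(n)})$.
- A left query leaves $c^{(n)}$ unchanged and gives $V^{(n+1)}\le\Theta(c^{(n)})(1+g^2V^{(n)})$.

Hence $c^{(n)}\le c_t$ and $g^2V^{(n)}\le\sum_{i=1}^{t'}\chi_t^i$ throughout. Since $g^2U=\chi/(1-\chi)$, a last application with $W=\mathbb R\hat u$ gives the lower bound.

For the stated estimator, the martingale property in Lemma A.3, together with Lemma A.4, shows that $g^2\operatorname{tr}(\bar D^2)/d$ and $g^2\operatorname{tr}(\bar DD^*)/d$ both tend to $\chi_t$. The $i$-th term of the first sum in (13) is therefore $\chi^i-\chi_t^i$, which gives equality. The order of $\mathcal E$ follows from (12).

*(ii) and (iii).* Let $D_t=\operatorname{diag}\tanh'(A\bar w_{t-1}+b)$. The AID-FP and ITD estimates are, respectively,
$$
\sum_{i=1}^{t'}\big((D_{t+1}A)^{i-1}D_{t+1}\big)^\top a\qquad\text{and}\qquad\sum_{i=1}^t\big(D_tAD_{t-1}\cdots AD_{t-i+1}\big)^\top a .
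$$
By (8), Lemma A.4 and induction, the empirical law of $(A\bar w_{t-1}+b,\,Aw^*+b)$ converges to that of a centered Gaussian pair $(Z_t,Z)$, and
$$
\|Z_{t+1}-Z\|_{L^2}=g\,\|\tanh Z_t-\tanh Z\|_{L^2}.
$$

The variances $v_t$ of $Z_t$ satisfy $v_{t+1}=F(v_t)$, where $F(v)=\varsigma^2+g^2\,\mathbb E\tanh^2(N(0,v))$. The function $F$ is increasing and $F(v)/v$ is strictly decreasing. So $v_t$ converges to the unique fixed point $v=\operatorname{Var}Z$. Moreover,
$$
0\le F'(v)=g^2\,\mathbb E\big[\tanh'(Z)^2+\tanh(Z)\tanh''(Z)\big]\le\chi,
$$
and therefore $|v_t-v|=O(\chi^{3t/4})$.

For jointly Gaussian centered $Z',Z$ of equal variance, the Hermite expansion gives $g\|\tanh Z'-\tanh Z\|_{L^2}\le\sqrt\chi\,\|Z'-Z\|_{L^2}$. Taking $Z'=\sqrt{v/v_t}\,Z_t$, we get
$$
\|Z_{t+1}-Z\|_{L^2}\le\sqrt\chi\,\|Z_t-Z\|_{L^2}+O(\chi^{3t/4}).
$$
Thus $\delta_t=g\tanh'(Z_t)$ and $\delta=g\tanh'(Z)$ satisfy $\|\delta_t-\delta\|_{L^2}=O(\chi^{t/2})$.

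For AID-FP, all factors have norm at most $g<1$. By telescoping, the $i$-th term of the first sum in (13) is $O(i^2g^{2i-2}\chi^t)$. This gives the upper bound in (ii). The lower bound follows from (i).

For ITD, the deviations $\|\delta_l-\delta\|_{L^2}$ are summable. So any product of $n$ norms $\|\delta_l\|_{L^2}$ with distinct indices is $O(\chi^{n/2})$. Telescoping gives
$$
\big\|\delta_t\otimes\dots\otimes\delta_{t-i+1}-\delta^{\otimes i}\big\|_{L^2}=O\Big(\chi^{(i-1)/2}\sum_{l>t-i}\chi^{l/2}\Big)=O(\chi^{t/2}).
$$

For the reverse inequality, let $l=t-i+1$ and project the last tensor factor orthogonally to $\delta_l$. The squared norm is then at least
$$
\chi^{i-1}\operatorname{dist}(\delta,\mathbb R\delta_l)^2\ \ge\ \chi^{i-1}\,\mathbb E\operatorname{Var}(\delta\mid Z_l)\ \ge\ \chi^{i-1}\,\frac{\operatorname{Var}\delta}{v}\,\operatorname{Var}(Z\mid Z_l),
$$
where the last step uses the Hermite expansion. The vector $\bar w_{l-1}$ is computed in at most $l-1$ rounds. Theorem 2.2 therefore gives
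$$
\operatorname{Var}(Z\mid Z_l)=\min_{s\in\mathbb R}\Big[(1-s)^2\varsigma^2+g^2\lim_{d\to\infty}|w^*-s\bar w_{l-1}|^2\Big]\ge g^2(q-c_l)\asymp\chi^l .
$$
So each of the $t$ terms in the first sum of (13) is $\asymp\chi^t$, which proves (iii). ∎

### B.3 Symmetric Problems

Here $T=S$, so $\Sigma(\Gamma)_k=\sum_lS_{kl}\Gamma_l$, and every product is a two-sided query. Put $\nu_k=\mathbb E_k[\varphi''(Y)^2P^2]$. It is positive on nonlinear blocks.

**Lemma B.2.** *For every $\varepsilon\in(0,1)$ and all sufficiently small $\Gamma\succeq0$,*
$$
\Lambda(\Gamma)_k\succeq(1-\varepsilon)\Big(\theta_k\Sigma(\Gamma)_k+\nu_k\,\Sigma(\Gamma)_k^{11}\operatorname{diag}(0,1)\Big). \tag{14}
$$

*Proof.* Write $\Sigma=\Sigma(\Gamma)_k$. The Jacobian of $(\varphi(Y),\varphi'(Y)P)$ is
$$
\varphi'(Y)I+\varphi''(Y)P\,E,\qquad E=\begin{pmatrix}0&0\\1&0\end{pmatrix}.
$$
Let $\bar J=s_1I+s_2E$ be its conditional mean given the mark and the observed part. Projecting onto linear functions of the hidden part and integrating by parts gives
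$$
\Lambda(\Gamma)_k\succeq\mathbb E_k[\bar J\Sigma\bar J^\top]=[\,I\ \ E\,]\,(H\otimes\Sigma)\,[\,I\ \ E\,]^\top,\qquad H=\big(\mathbb E_ks_is_j\big)_{i,j=1}^2 .
$$

As $\Gamma\to0$, we have $H\to\operatorname{diag}(\theta_k,\nu_k)$, because $P$ is centered and independent of $(Y,\omega)$. If $\nu_k=0$, then $s_2=0$ identically. In both cases $H\succeq(1-\varepsilon)\operatorname{diag}(\theta_k,\nu_k)$ for small $\Gamma$. Finally, $E\Sigma E^\top=\Sigma^{11}\operatorname{diag}(0,1)$. ∎

**Proof of Theorem 3.2.** Give the algorithm the first $r_0$ rounds of MID for free, which can only help it. The span of these queries contains $w_{r_0-1}$ and $u_{r_0-1}$. By (11) and Lemmas A.3 and A.4, the limit of $\Gamma$ after these rounds is exactly $\Lambda^{r_0}(Q)$. By Corollary 2.1, this tuple is positive definite and tends to zero as $r_0\to\infty$. Since $\Gamma_n$ is nonincreasing, we can fix $r_0=r_0(\varepsilon)$ so that (14) applies at all later times.

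From now on we work in the limit. Proposition A.1 gives
$$
\Gamma_n\succeq\Lambda(\Gamma_n)\qquad\text{and}\qquad\Gamma_{n+1}\succeq\Lambda(\Gamma_n). \tag{15}
$$

In EQM, let $G_n=\Gamma_n$. Then (14) and (15) give $G_{n+1}\succeq(1-\varepsilon)\chi G_n$. In LR, let $G_n=(\Gamma_n)_2$. Then
$$
G_{n+1}\succeq(1-\varepsilon)\theta_2S_{21}(\Gamma_n)_1\succeq(1-\varepsilon)^2\theta_1\theta_2S_{12}S_{21}\,G_n .
$$
In both cases, $G_{n+1}\succeq\rho_\varepsilon G_n$ with $\rho_\varepsilon=(1-\varepsilon)^2\rho$.

Only counted products change $G_n$. Each adds one direction to the span, and so subtracts a matrix of rank at most one from $G_n$. The $2\times2$ matrix $G_n^{-1/2}G_{n+1}G_n^{-1/2}$ therefore has one eigenvalue equal to $1$, and its other eigenvalue is at least $\rho_\varepsilon$. The final matrix $G$ thus satisfies
$$
G^{11}\ge c\,\rho_\varepsilon^N,\qquad\det G\ge c\,\rho_\varepsilon^N .
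$$
Here and below, $c>0$ depends only on the model and on $\varepsilon$, and may change from line to line.

Apply Proposition A.1 to the span of the outputs, and then apply (14). In LR, apply (15) and (14) once more on the first block, which is nonlinear. The limiting squared error of $\hat w$ is at least $c\,G^{11}$. That of $\hat u$ is at least
$$
c\,(G^{11}+G^{22})\ge2c\sqrt{\det G}.
$$
Renaming $\varepsilon$ gives both lower bounds.

The upper bounds follow from Theorem 2.1 and Corollary 2.1. In EQM, a round of MID costs one product for the solution alone and two for the hypergradient. In LR, the second block of $(w_{2s},u_{2s})$ depends only on the second blocks of the even iterates and the first blocks of the odd iterates. It therefore costs $s$ products with $X$ for the solution alone and $2s$ for the hypergradient, and equally many with $X^\top$. ∎
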